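\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Vc}{\mathcal{V}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{Multi-Kernel Online Federated Learning Attains the Exact Centralized Minimax Regret, up to $o(\sqrt T)$, at a Vanishing Communication Rate}
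\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online federated learning (OFL) with multiple kernels, $K$ nodes predict their streaming labels with one common model, taken from one of $P$ kernels. Existing guarantees give the order $\Oc(\sqrt T)$ of the regret and require every node to exchange a parameter vector in every round. We show that limited communication does not change even the leading constant of the minimax regret. Fix any bounded convex Lipschitz loss, any dictionary with $2D$ features per kernel, and any data domain, and let $\Vc_T$ be the minimax regret of a learner that sees all the raw data. We construct a protocol with expected regret $\Vc_T+\Oc(T^{1/2-\alpha})$, where $\alpha=1/(90D)$. The whole network uploads and broadcasts at most one bit per round, and at most $T^{1-\alpha}$ bits in expectation. The data may be heterogeneous and adaptive, and the loss need not be smooth. For data fixed in advance, a second one-bit protocol attains the sharp worst-case constants with a remainder that is $T^{2/5}$ times a polynomial in the problem parameters and $\log T$. Both results have high-probability forms.
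\end{abstract}

\section{Introduction}

In federated learning, edge nodes train one model through a server, and the links to the server are usually the scarce resource. When the data arrive as streams, the model must be ready for use in every round, and its quality is measured by regret. Random features \cite{rahimi} make kernel models suitable for this task, and a dictionary of $P$ kernels avoids committing to one kernel in advance \cite{shen}.

Chae and Hong \cite{chae} proposed MK-OFL, in which $K$ nodes use a common single-kernel model and each node exchanges $\Oc(D)$ real numbers per round. Their Theorem~1 states a regret of $\Oc(\sqrt T)$ with high probability (see Remark~\ref{rem:gap} on its proof). Later bounds with uploads of about this size, as tabulated in \cite{li}, are $\tilde\Oc(K\sqrt{T\ln P})$ in \cite{hong} and $\tilde\Oc(K\sqrt{PT})$ in \cite{ghari}. Li {\em et al.} \cite{li} obtain $\tilde\Oc(K\sqrt{T\ln P}+\sqrt{KPT})$ while also limiting the computation at the nodes. The methods of \cite{ghari,li} let different nodes use different models. With that freedom and unlimited local computation, the worst-case order needs no communication at all \cite{patel,li}, so we keep the requirement of a common model. For shorter messages, the known bounds in online convex optimization multiply $\sqrt T$ by a factor that grows with the compression \cite{hoeven,yang}. For example, Yang {\em et al.} \cite{yang} obtain $\Oc(\sqrt{T/\omega})$ for compression ratio $\omega$, and state a matching lower bound for a compressor that models link failures.

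These results concern the order of the regret. In this paper we compare a federated protocol with the exact minimax value $\Vc_T$ of the centralized problem, for the given loss, dictionary and data domain. No formula for $\Vc_T$ is needed. Our contributions are the following.
\begin{itemize}
\item We propose minimax OFL (MM-OFL), in which at most one node sends one bit per round, and only in a vanishing fraction of the rounds. Its expected regret is $\Vc_T+o(\sqrt T)$ (Theorem~\ref{thm1}). No protocol can guarantee less than $\Vc_T$, whatever its bandwidth.
\item The remainder of MM-OFL is small only for horizons exponential in $D$. We therefore also propose exponentially weighted OFL (EW-OFL). It attains the bound of centralized gradient descent combined with Hedge, constants included, after a polynomial number of rounds (Theorem~\ref{thm2}).
\item We show that a remainder polynomial in $P$ cannot be avoided (Proposition~\ref{prop1}).
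\end{itemize}

Several ingredients come from earlier work. Letting a random node choose the next model is an idea of \cite{chae}. Our voting rule is related to proportional imitation \cite{schlag} and to the use of one bit to accept a public sample \cite{bassily}. Strategies derived from the conditional value of a game appear in \cite{rakhlin}, and the smoothing of potentials by infimal and Gaussian convolution appears in \cite{smoothing}. The regularized Gibbs distributions in EW-OFL were used for lazy online learning in \cite{agarwal}. The new step is to reproduce an arbitrary minimax strategy from delayed information and rare one-bit votes, with no loss at order $\sqrt T$.

\section{Preliminaries}

We write $[N]=\{1,\dots,N\}$ and use $t$, $k$ and $p$ for rounds, nodes and kernels. An unmarked norm is Euclidean. Dropping the node index means averaging over the nodes, as in $f_t=\frac1K\sum_k f_{k,t}$.

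\subsection{Kernel-based online learning}

Kernel $p$ is represented by a feature map $\zv_p:\mathcal X\to\RR^d$, $d=2D$, known to all parties. The usual choice \cite{rahimi} is
\[
\zv_p(\xv)=D^{-1/2}\big(\sin(\vv_{p,i}\cdot\xv),\ \cos(\vv_{p,i}\cdot\xv)\big)_{i\in[D]},
\]
but we only use $\|\zv_p(\xv)\|\le1$. A {\em model} is a pair $a=(p,\wv)\in\Mc=[P]\times\Bc$, where $\Bc=\{\wv\in\RR^d:\|\wv\|\le C\}$. It predicts $\wv\cdot\zv_p(\xv)$.

\subsection{Problem Formulation}

In round $t\in[T]$, all nodes use the same model $a_t$, and then node $k$ observes a sample $(\xv_{k,t},y_{k,t})\in\mathcal X\times\mathcal Y$. The horizon $T$ is known. With $f_{k,t}(p,\wv)=\Lc(\wv\cdot\zv_p(\xv_{k,t}),y_{k,t})$, the regret of \cite{chae} is
\[
\Rc_T=K\Big(\sum_{t=1}^T f_t(a_t)-\min_{a\in\Mc}\sum_{t=1}^T f_t(a)\Big).
\]

In a {\em one-bit protocol}, round $t$ is preceded by a slot $t$. In this slot at most one node sends one bit, which the server repeats to all nodes. The parties share a random seed (see Remark~\ref{rem:seed}). A quantity is {\em public} if it is determined by the seed and the bits sent so far. Whether a slot is used, and by whom, must be public before the slot, so silence carries no information. The model $a_t$ must be public after slot $t$. Local memory and computation are not restricted.

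The data are {\em oblivious} if they are fixed in advance. They are {\em adaptive} if the samples of round $t$ may depend on $a_1,\dots,a_{t-1}$. In neither case do they depend on the seed or the bits in any other way.

A {\em centralized learner} chooses $a_t\in\Mc$, possibly at random, from all samples of the earlier rounds. Our benchmark is
\[
\Vc_T=\inf_{\text{centralized learners}}\ \sup_{\text{oblivious data}}\EE\,\Rc_T .
\]
A centralized learner can simulate any federated protocol, so $\Vc_T$ is a lower bound for all of them.

\section{Methods}

We first describe the communication scheme shared by the two methods, and then each method. The loss is convex, $[0,1]$-valued and $L$-Lipschitz, as stated formally in Section~\ref{sec:anal}.

\subsection{Streams and Votes}\label{sec:vote}

Fix $\rho\in(0,1/3]$. The seed marks each slot independently as a {\em vote}, as part of {\em stream~1}, or as part of {\em stream~2}, with probability $\rho$ each. The other slots are idle.

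Streams carry long messages bit by bit. By the Chernoff bound, a block of $m$ slots gives a stream at least $\rho m/2$ bits, except with probability $e^{-\rho m/8}$. If a message misses its deadline, the protocol uses a fixed model from then on. We analyze the {\em ideal process}, in which all messages arrive on time, and add the probability of a miss at the end.

Votes supply the information that is too recent for the streams. Let $\mu$ be a public distribution, and let node $k$ know a function $h_k$ with $|h_k|\le\rho/2$. The procedure $\mathrm{Vote}(\mu,h_1,\dots,h_K)$ uses the seed to draw independently $\omega,\omega'\sim\mu$ and a uniform node $k$. If the slot is not a vote, the output is $\omega$. Otherwise node $k$ sends one bit, which selects $\omega$ with probability
\[
\frac12+\frac{h_k(\omega)-h_k(\omega')}{2\rho}
\]
and $\omega'$ with the remaining probability. Every call uses fresh randomness.

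\subsection{The Proposed MM-OFL}

Let $\alpha=1/(90D)$ and $H=T^\alpha$, and set
\begin{equation}\label{eq:par}
\rho=\frac1{3H},\quad \gamma=\frac{H^2}{\sqrt T},\quad \varepsilon=H^{-5},\quad b=\lceil H^2\rceil,\quad B=\lceil H^{5d+2}\rceil,\quad \sigma=H^{15d+8}.
\end{equation}
The {\em fine grid} $\Nc\subset\Mc$ is the product of $[P]$ with a $(C/T)$-net of $\Bc$. The {\em coarse grid} $\Gc\subset\Mc$ is the product of $[P]$ with an $\varepsilon C$-net. They can be chosen with $N=|\Nc|\le P(3T)^d$ and $n=|\Gc|\le P(3/\varepsilon)^d$.

For $a\in\Nc$, let $\bar a$ be a nearest point of $\Gc$ with the same kernel. Define $Q:\RR^\Gc\to\RR^\Nc$ by $(Qu)(a)=u(\bar a)$. Let $u_{k,t}$ be the restriction of $f_{k,t}$ to $\Gc$. Viewing $f_t$ as a vector in $\RR^\Nc$, we have
\[
f_t=Qu_t+e_t,\qquad \|e_t\|_\infty\le\varepsilon CL .
\]
Lemma~\ref{lem:pot} below provides maps $\pi_t$ from cumulative loss vectors in $\RR^\Nc$ to distributions on $\Nc$. They form a nearly minimax centralized strategy. MM-OFL applies them to a public estimate of the cumulative loss, built in three steps.

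{\em (i) Coarse update.} Divide time into long blocks of $B$ rounds, and let $U_{k,t}=\sum_{i<t}u_{k,i}$. During a long block that starts at round $s$, each node sends the coordinatewise integer part of $U_{k,s}$ on stream~1. This takes $\Oc(Kn\log T)$ bits in all. For $t$ in the next long block, call this vector $\hat U_{k,t}$. In the first block put $\hat U_{k,t}=0$. Node $k$ knows
\[
\Delta_{k,t}=U_{k,t}-\hat U_{k,t}\in[0,2B]^\Gc .
\]

{\em (ii) Residual update.} For a label $y$, let $\theta\in[-C,C]$ be random with
\[
\Pr(\theta\le x)=\tfrac12\big(1+\Lc'_+(x,y)/L\big),\qquad -C\le x<C,
\]
where $\Lc'_+$ is the right derivative in $x$. Comparing right derivatives shows that $\Lc(x,y)-L\,\EE|x-\theta|$ is constant in $x\in[-C,C]$.

Divide time also into short blocks $J_1,J_2,\dots$ of $b$ rounds. After $J_i$ ends, the seed selects $(k,s)$ uniformly from $[K]\times J_i$, and node $k$ draws $\theta$ for the label $y_{k,s}$. It rounds $\theta$ and all $\zv_p(\xv_{k,s})$ toward zero, with errors at most $C/T$ and $1/T$. During $J_{i+1}$ it sends the results $\hat\theta,\hat\zv_1,\dots,\hat\zv_P$ on stream~2, using $\Oc(Pd\log(dT))$ bits. Put
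\[
\hat e_i(a)=bL\big(\phi(a)-\phi(\bar a)\big),\qquad \phi(p,\wv)=|\wv\cdot\hat\zv_p-\hat\theta| .
\]
The constant above cancels in this difference, and rounding changes $\phi$ by at most $2C/T$. Conditionally on the history up to the end of $J_i$, we therefore have
\begin{equation}\label{eq:res}
\|\hat e_i\|_\infty\le b\varepsilon CL,\qquad \Big\|\EE\,\hat e_i-\sum_{t\in J_i}e_t\Big\|_\infty\le\frac{4bCL}{T}.
\end{equation}
For $t\in J_i$, the vector $S_t=\sum_{j\le i-2}\hat e_j$ is public.

{\em (iii) Global model.} Let $\clip$ denote truncation to $[-\rho/2,\rho/2]$. In slot $t$, run $\mathrm{Vote}$ with the standard Gaussian distribution on $\RR^\Gc$ and with $h_k(\xi)=\clip(\xi\cdot\Delta_{k,t}/\sigma)$. With its output $\xi_t$, use the seed to draw
\[
a_t\sim\pi_t\big(Q(\hat U_t+\sigma\xi_t)+S_t\big).
\]

\subsection{The Proposed EW-OFL}

Here $\rho\in(0,1/3]$ is arbitrary. Set $\eta=C/(L\sqrt T)$, $\eta_g=\sqrt{8\ln P/T}$ and $\beta=T^{-3/10}$. Let $F_{k,t}=\sum_{i<t}f_{k,i}$, and let $\nu_t^p$ be the distribution on $\Bc$ with density
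\[
\frac1{Z_t^p}\exp\Big(-\beta\Big[F_t(p,\wv)+\frac{\|\wv\|^2}{2\eta}\Big]\Big).
\]
Divide time into blocks $I_1,I_2,\dots$, whose length $B$ is now the one given by Lemma~\ref{lem:impl}. Let $s_j$ be the first round of $I_{j-1}$, with $s_1=1$. Put $\chi=B(\beta+\eta_g)$. If $\chi>\rho/4$, the protocol uses a fixed model throughout. Otherwise it proceeds as follows.

{\em (i) Candidates.} During $I_{j-1}$, the parties use stream~1 to draw, for every $p$, two independent public samples $\wv_j^{p,+},\wv_j^{p,-}$ from $\nu_{s_j}^p$ (Lemma~\ref{lem:impl}). For $j=1$ the seed suffices. For $t\in I_j$, node $k$ computes
\begin{align*}
m_{k,t}(p)&=\tfrac12\big[f_{k,t}(p,\wv_j^{p,+})+f_{k,t}(p,\wv_j^{p,-})\big], &
M_{k,t}(p)&=\sum_{i=s_j}^{t-1}m_{k,i}(p),\\
g_{k,t}(p)&=f_{k,t}(p,\wv_j^{p,+})-f_{k,t}(p,\wv_j^{p,-}), &
A_{k,t}(p)&=\sum_{i=s_j}^{t-1}\big[f_{k,i}(p,\wv_j^{p,+})-f_{k,i}(p,\wv_j^{p,-})\big].
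\end{align*}

{\em (ii) Kernel weights.} With products taken coordinatewise in $p$, define
\[
\ell_t=m_t-\frac\beta4\big[(A_t+g_t)^2-A_t^2\big],\qquad q_t(p)\propto\exp\Big(-\eta_g\sum_{i<t}\ell_i(p)\Big).
\]
The squares telescope within a block. Hence $\sum_{t\in I_j}\ell_t(p)$ is determined by three node averages: the sum of $m_t(p)$, the first value of $A_t(p)$, and the last value of $A_t(p)+g_t(p)$. During $I_{j+1}$, each node sends its three numbers for every $p$ on stream~2, to accuracy $T^{-2}$. Thus, throughout $I_j$, the vector $\sum_{i<s_j}\ell_i$ is public up to an error $\Oc(1/T)$ per coordinate. Let $\hat q_j$ be the version of $q_{s_j}$ computed from it.

{\em (iii) Global model.} For $t\in I_j$, run $\mathrm{Vote}$ on $[P]\times\{+,-\}$ with
\[
\mu(p,\pm)=\tfrac12\hat q_j(p),\qquad h_k(p,\pm)=-\eta_gM_{k,t}(p)\mp\beta A_{k,t}(p).
\]
This is allowed because $|h_k|\le2\chi\le\rho/2$. If the output is $(p,\pm)$, then $a_t=(p,\wv_j^{p,\pm})$.

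\section{Regret Analysis}\label{sec:anal}

We use the three conditions of \cite{chae}, written for the scalar prediction and with a ball as the parameter set.

\smallskip
{\bf Assumption 1.} {\it For every $y$, the function $\Lc(\cdot,y)$ is convex on $[-C,C]$ and takes values in $[0,1]$ there.}

{\bf Assumption 2.} {\it The parameters of the learner and of the comparator lie in the ball $\Bc$ of radius $C$.}

{\bf Assumption 3.} {\it For every $y$, the function $\Lc(\cdot,y)$ is $L$-Lipschitz on $[-C,C]$.}
\smallskip

The intuition is as follows. A good centralized strategy moves by about $1/\sqrt T$ per round. Running it on information that is $B$ rounds old can cost about $B\sqrt T$, which destroys the leading constant. However, the main part of the missed movement is linear in the recent losses. It is therefore an average of terms that single nodes know, and it only has to be reproduced in expectation. A rare vote with an amplified bias does this, and what remains is of second order.

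\subsection{Main results}

All results are under Assumptions 1--3.

\begin{theorem}\label{thm1}
Let $\alpha=1/(90D)$. MM-OFL is a one-bit protocol that uses at most $T^{1-\alpha}$ slots in expectation. For all adaptive data,
\[
\EE\,\Rc_T\le\Vc_T+\Oc(T^{1/2-\alpha}).
\]
Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta-1/T$,
\[
\Rc_T\le\Vc_T+K\sqrt{\frac{T\ln(1/\delta)}2}+\Oc(T^{1/2-\alpha}).
\]
The implied constants depend only on $K,P,D,C,L$.
\end{theorem}

Since $\Vc_T$ is a lower bound for every protocol, we obtain:

\begin{corollary}
Let $\Vc_T^{\rm fed}$ be the minimax expected regret of one-bit protocols that use at most $T^{1-\alpha}$ slots in expectation, for either oblivious or adaptive data. For every loss, dictionary and data domain,
\[
0\le\Vc_T^{\rm fed}-\Vc_T\le\Oc(T^{1/2-\alpha}).
\]
In particular, $\Vc_T^{\rm fed}/\Vc_T\to1$ whenever $\Vc_T=\Omega(\sqrt T)$.
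\end{corollary}

Projected gradient descent in each kernel, combined with Hedge over the kernels \cite{cbl}, gives
\begin{equation}\label{eq:central}
\Vc_T\le K\Big(CL\sqrt T+\sqrt{T\ln P/2}\Big).
\end{equation}
Theorem~\ref{thm1} thus contains the $\Oc(\sqrt T)$ guarantee stated in \cite{chae}, with $o(T)$ uploaded bits in place of $\Theta(KDT)$ real numbers. The next theorem reaches \eqref{eq:central} at polynomial horizons. From now on, $\Lambda$ denotes a quantity, possibly different at each occurrence, that is bounded by a universal polynomial in $K$, $P$, $D$, $CL$, $1/\rho$ and $\ln T$.

\begin{theorem}\label{thm2}
For every $\rho\in(0,1/3]$, EW-OFL is a one-bit protocol that uses at most $3\rho T$ slots in expectation. For oblivious data and every $\delta\in(0,1)$, with probability at least $1-\delta-1/T$,
\[
\Rc_T\le K\Big(CL\sqrt T+\sqrt{\frac{T\ln P}2}+\sqrt{\frac{T\ln(1/\delta)}2}\Big)+\Lambda T^{2/5}.
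\]
\end{theorem}

Neither constant in \eqref{eq:central} can be lowered in general. To see this, take $\Lc(x,y)=\frac12-Lx$ with $CL=\frac12$ and $D=1$, and give all nodes the same sample. For $P=1$, choose each unit feature $\zv_t$ orthogonal to the sum of the earlier ones, with $\EE[\wv_t]\cdot\zv_t\le0$. This forces regret $KCL\sqrt T$, as in \cite{abrt}. For large $P$, independent uniform features $(\pm1,0)$ force $(1-o(1))K\sqrt{T\ln P/2}$ as $T\to\infty$ and then $P\to\infty$, as in \cite[Theorem 3.7]{cbl}.

The remainders must depend polynomially on $P$, even with longer messages.

\begin{proposition}\label{prop1}
Let $K=2$, $D=C=1$, $\Lc(x,y)=(1-x)/2$, and $\zv_p(\xv)=(\sin x_p,\cos x_p)$ for $\xv\in\RR^P$. There is a universal $c>0$ with the following property. For every protocol with a common model and at most $r\ge1$ bits of communication per round, some oblivious data give $\Rc_T\ge\frac12\min\{T,\lfloor cP/r\rfloor\}$ with probability at least $1/3$.
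\end{proposition}
{\bf Proof:} See Appendix~\ref{app:lower}.

\begin{remark}\label{rem:gap}
The lemmas of \cite{chae} would give a bound that depends on $P$ only through $\log P$, at every horizon. Proposition~\ref{prop1} excludes this for messages of finite precision. In the proof of Lemma~2 of \cite{chae}, the term comparing the distributed and the centralized kernel weights is not divided by $\eta_g$ when the inequality is rearranged. After that division, the estimate given for it is $KT$. We use no result of \cite{chae}.
\end{remark}

\begin{remark}\label{rem:seed}
For oblivious data and a given $\delta$, Newman's argument \cite{newman} removes the shared seed from the high-probability bound of Theorem~\ref{thm1}. Let each node round its samples to a finite set of samples whose loss functions form a $1/T$-net in the supremum norm on $\Mc$. This changes the regret by at most $2K$ and leaves $\exp(T^{\Oc(1)})$ data sequences. By Hoeffding's inequality and a union bound, some list of $T^{\Oc(1)}$ seeds raises the failure probability by at most $1/T$ on each sequence. The server announces a random member of the list in $\Oc(\log T)$ initial rounds, at a cost of $\Oc(\log T)$ in regret.
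\end{remark}

\subsection{Proof of Theorem 1}

The first lemma describes the effect of a vote.

\begin{lemma}\label{lem:vote}
For every $\mu$-integrable $\varphi$, the output $\hat\omega$ of $\mathrm{Vote}$ satisfies
\[
\EE\,\varphi(\hat\omega)=\EE_\mu\varphi+\Cov_\mu(h,\varphi),\qquad h=\frac1K\sum_kh_k .
\]
\end{lemma}
{\bf Proof:} Given that the slot is a vote and that node $k$ is selected, the mean is
\[
\EE_\mu\varphi+\frac1{2\rho}\EE\big[(h_k(\omega)-h_k(\omega'))(\varphi(\omega)-\varphi(\omega'))\big]=\EE_\mu\varphi+\frac1\rho\Cov_\mu(h_k,\varphi).
\]
In any other slot it is $\EE_\mu\varphi$. Average over $k$ and the type of the slot. \hfill$\blacksquare$

\smallskip
Next, the minimax strategy has a potential that is smooth in both space and time. Let $\Fc\subseteq[0,1]^\Nc$ be the set of all possible vectors $f_t$, and write $\min X$ for the smallest coordinate of $X$.

\begin{lemma}\label{lem:pot}
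For $\gamma\in(0,1]$, there are convex differentiable functions $\Phi_1,\dots,\Phi_{T+1}$ on $\RR^\Nc$, and Borel maps $\pi_1,\dots,\pi_T$ from $\RR^\Nc$ to distributions on $\Nc$, such that:
\begin{itemize}
\item[(a)] $\pi_t(X)\cdot f\le\Phi_t(X)-\Phi_{t+1}(X+f)$ for all $X$ and all $f\in\Fc$;
\item[(b)] $\Phi_1(0)\le\Vc_T/K+CL+(2+\ln(2N))/\gamma$ and $\Phi_{T+1}(X)\ge-\min X-2/\gamma$;
\item[(c)] $\|\nabla\Phi_t(X)\|_1\le1$ and $\|\nabla\Phi_t(X)-\nabla\Phi_s(X')\|_1\le2\gamma(\|X-X'\|_\infty+|t-s|)$.
\end{itemize}
\end{lemma}
{\bf Proof:} See Appendix~\ref{app:pot}.

\smallskip
We may assume that $T$ exceeds a constant depending on $K,P,D,C,L$, since $|\Rc_T|\le KT$. In particular, $\gamma\le1$ and $b\varepsilon\le1$. We work in the ideal process and define
\[
X_t=QU_t+S_t,\qquad \bar\Phi_t(X)=\EE\,\Phi_t(X+\sigma Q\xi),
\]
where $\xi$ is standard Gaussian. Let $\Hc_t$ be generated by the samples up to and including round $t$, the models $a_1,\dots,a_{t-1}$, and the vectors $\hat e_i$ of the short blocks that ended before round $t$. The randomness of step (iii) in round $t$ is independent of $\Hc_t$, also for adaptive data.

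\begin{lemma}\label{lem:round}
For every $t$,
\[
\EE[f_t(a_t)\mid\Hc_t]\le\bar\Phi_t(X_t)-\bar\Phi_{t+1}(X_t+f_t)+\frac{32\gamma nB^2}{\rho\sigma}.
\]
\end{lemma}
{\bf Proof:} See Appendix~\ref{app:round}.

\begin{lemma}\label{lem:tele}
With probability at least $1-T^{-2}$,
\[
\sum_{t=1}^T\big[\bar\Phi_t(X_t)-\bar\Phi_{t+1}(X_t+f_t)\big]-\min_{a\in\Mc}\sum_{t=1}^Tf_t(a)\le\frac{\Vc_T}K+\Oc\Big(\frac{\ln T}\gamma+\sigma\sqrt n+\gamma b\varepsilon T+\varepsilon\sqrt{bT\ln T}\Big).
\]
\end{lemma}
{\bf Proof:} See Appendix~\ref{app:tele}.

\smallskip
We now substitute \eqref{eq:par}, using $n=\Oc(H^{5d})$:
\begin{gather*}
\frac{T\gamma nB^2}{\rho\sigma}=\Oc\Big(\frac{\sqrt T}H\Big),\qquad \gamma b\varepsilon T=\Oc\Big(\frac{\sqrt T}H\Big),\qquad \frac{\ln T}\gamma=\frac{\sqrt T\ln T}{H^2},\\
\varepsilon\sqrt{bT\ln T}=\Oc\Big(\frac{\sqrt{T\ln T}}{H^4}\Big),\qquad \sigma\sqrt n=\Oc(H^{17.5d+8}).
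\end{gather*}
Since $\sqrt T=H^{22.5d}$ and $d\ge2$, all five terms are $\Oc(\sqrt T/H)$. By Lemmas~\ref{lem:round} and~\ref{lem:tele}, with probability at least $1-T^{-2}$,
\begin{equation}\label{eq:cond}
\sum_{t=1}^T\EE[f_t(a_t)\mid\Hc_t]-\min_{a\in\Mc}\sum_{t=1}^Tf_t(a)\le\frac{\Vc_T}K+\Oc(T^{1/2-\alpha}).
\end{equation}
The left side never exceeds $T$, so the bound in expectation follows for the ideal process. Since $f_t(a_t)\in[0,1]$, the Azuma--Hoeffding inequality gives
\[
\sum_{t=1}^T\big(f_t(a_t)-\EE[f_t(a_t)\mid\Hc_t]\big)\le\sqrt{T\ln(1/\delta)/2}
\]
with probability at least $1-\delta$. Together with \eqref{eq:cond}, this gives the high-probability bound.

It remains to check the deadlines. A long block needs $\Oc(H^{5d}\log T)$ bits, while $\rho B/2\ge H^{5d+1}/6$. A short block needs $\Oc(\log T)$ bits, while $\rho b/2\ge H/6$. For large $T$, the actual and ideal processes therefore differ with probability at most $2Te^{-H/24}\le T^{-2}$. Finally, each slot is used with probability at most $3\rho=T^{-\alpha}$. \hfill$\blacksquare$

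\subsection{Proof of Theorem 2}

In this proof and its appendices, $\Oc(\cdot)$ hides only universal constants. In the ideal process, the candidates are also taken to be exact and mutually independent samples.

\begin{lemma}\label{lem:impl}
There is a block length $B\le\Lambda$ for which EW-OFL can be implemented so that it agrees with the ideal process, under a suitable coupling, with probability at least $1-2T^{-2}$.
\end{lemma}
{\bf Proof:} See Appendix~\ref{app:impl}.

\smallskip
Thus $\chi\le\Lambda T^{-3/10}$. If $\chi>\rho/4$, then $T\le\Lambda$ and the theorem is trivial. We assume $\chi\le\rho/4$, which implies $12B\le T$. Let $a^\star=(p^\star,\wv^\star)$ be a best model in hindsight.

\begin{lemma}\label{lem:ew}
We have $\|\ell_t-m_t\|_\infty\le\chi$. Conditionally on all candidates, the models $a_t$ are independent, and for $t\in I_j$,
\[
\EE f_t(a_t)=q_t\cdot\ell_t+\frac\beta4\,\hat q_j\cdot g_t^2+\Oc(\chi^2).
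\]
\end{lemma}

\begin{lemma}\label{lem:gibbs}
With probability at least $1-3T^{-2}$,
\[
\sum_{t=1}^T\ell_t(p^\star)+\frac\beta4\sum_j\sum_{t\in I_j}\hat q_j\cdot g_t^2\le F_{T+1}(a^\star)+CL\sqrt T+\Lambda T^{2/5}.
\]
\end{lemma}
{\bf Proof:} See Appendix~\ref{app:ew} for both lemmas.

\smallskip
The losses $\ell_t(p)$ lie in an interval of length $1+2\chi$. The regret bound of Hedge \cite[Theorem 2.2]{cbl} gives
\[
\sum_tq_t\cdot\ell_t-\sum_t\ell_t(p^\star)\le\frac{\ln P}{\eta_g}+\frac{\eta_gT(1+2\chi)^2}8\le\sqrt{\frac{T\ln P}2}+\Lambda T^{1/5}.
\]
(For $P=1$ the left side is zero.) By Hoeffding's inequality, $\sum_tf_t(a_t)$ exceeds its conditional mean by more than $\sqrt{T\ln(1/\delta)/2}$ with probability at most $\delta$. We combine these two facts with Lemmas~\ref{lem:impl}--\ref{lem:gibbs}, and use $T\chi^2\le\Lambda T^{2/5}$ and $5T^{-2}\le1/T$. Multiplying by $K$ proves the theorem. \hfill$\blacksquare$

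\section{Conclusion}

For every bounded convex Lipschitz loss and every fixed dictionary, a network that communicates $o(1)$ bits per round has the centralized minimax regret up to $o(\sqrt T)$. The sharp worst-case constants are reached at polynomial horizons. These are statements about communication, and we report no experiments. MM-OFL solves a very large dynamic program, the nodes in EW-OFL keep their past samples, and neither method has a formal privacy guarantee. We do not know the best order of the remainder in Theorem~\ref{thm1}, or whether its exponent can be made independent of $D$.

\appendices

\section{Proof of Lemma~\ref{lem:pot}}\label{app:pot}

{\em The value function.} With $\pi$ ranging over distributions on $\Nc$, define
\[
(\Tc W)(X)=\min_\pi\sup_{f\in\Fc}\big[\pi\cdot f+W(X+f)\big],\qquad W_0(X)=-\min X,\qquad W_{j+1}=\Tc W_j .
\]
If $W$ is convex, the supremum is jointly convex in $(\pi,X)$, so $\Tc W$ is convex. The operator $\Tc$ also preserves $1$-Lipschitz continuity for $\|\cdot\|_\infty$, and it does not increase the uniform distance between two functions. Hence every $W_j$ is convex and $1$-Lipschitz. Both $\pi\cdot f$ and $\min(X+f)-\min X$ lie in $[0,1]$. So $|W_1-W_0|\le1$, and therefore
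\begin{equation}\label{eq:time}
|W_{j+1}-W_j|\le1\quad\text{for all }j .
\end{equation}

We claim that
\begin{equation}\label{eq:value}
W_T(0)\le\Vc_T/K+CL .
\end{equation}
Fix $\iota>0$ and a centralized learner with expected regret at most $\Vc_T+\iota$ on all oblivious data. Round its models to $\Nc$, which adds at most $CL$ to $\sum_tf_t(a_t)$. The law $\lambda_t$ of the rounded model is a deterministic function of the samples before round $t$. With $F_t=\sum_{i<t}f_i$, we can therefore build a fixed data sequence, round by round, such that
\[
\lambda_t\cdot f_t+W_{T-t}(F_{t+1})\ge W_{T-t+1}(F_t)-\iota .
\]
Summing gives
\[
W_T(0)-T\iota\le\sum_t\lambda_t\cdot f_t-\min_{a\in\Nc}F_{T+1}(a)\le\frac{\Vc_T+\iota}K+CL .
\]
Letting $\iota\to0$ proves \eqref{eq:value}.

{\em Smoothing in space.} Put
\[
\psi(Y)=\frac1\gamma\ln\sum_{a\in\Nc}\big(e^{\gamma Y(a)}+e^{-\gamma Y(a)}\big),\qquad \tilde W_j(X)=\inf_Y\big[W_j(X-Y)+\psi(Y)\big].
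\]
Since $\psi(Y)\ge\|Y\|_\infty$ and $\psi(0)=\ln(2N)/\gamma$,
\begin{equation}\label{eq:sand}
W_j\le\tilde W_j\le W_j+\ln(2N)/\gamma .
\end{equation}
The function $\tilde W_j$ is convex and $1$-Lipschitz. For each $Y$ and all $f$, we have $\tilde W_j(X+f)\le W_j(X-Y+f)+\psi(Y)$. Hence $(\Tc\tilde W_j)(X)\le W_{j+1}(X-Y)+\psi(Y)$, and the infimum over $Y$ gives
\begin{equation}\label{eq:super}
\Tc\tilde W_j\le\tilde W_{j+1}.
\end{equation}

The second derivative of $\psi$ in direction $Z$ is $\gamma$ times the variance of a variable bounded by $\|Z\|_\infty$. Thus $\psi(Y+Z)+\psi(Y-Z)\le2\psi(Y)+\gamma\|Z\|_\infty^2$. Using $Y\pm Z$ in the definition of $\tilde W_j(X\pm Z)$ and taking the infimum over $Y$, we get
\[
\tilde W_j(X+Z)+\tilde W_j(X-Z)\le2\tilde W_j(X)+\gamma\|Z\|_\infty^2 .
\]
For any subgradient $v$ at $X$, it follows that
\[
0\le\tilde W_j(X+Z)-\tilde W_j(X)-v\cdot Z\le\gamma\|Z\|_\infty^2 .
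\]
So $\tilde W_j$ is differentiable. This two-sided bound is equivalent to convexity together with $2\gamma$-Lipschitz continuity of the gradient from $\|\cdot\|_\infty$ to $\|\cdot\|_1$ \cite[Theorem 2.1.5]{nesterov}.

{\em Smoothing in time.} Let $\tau=\lceil1/\gamma\rceil\le2/\gamma$ and
\[
\Phi_t=\frac1\tau\sum_{i=0}^{\tau-1}\tilde W_{T+1-t+i}.
\]
Averaging the $\tau$ distributions supplied by \eqref{eq:super} gives one that satisfies (a). The distributions satisfying (a) form a compact convex set whose graph over $X$ is closed. We let $\pi_t(X)$ be its element of least Euclidean norm, which is a Borel function of $X$. Property (b) follows from \eqref{eq:time}, \eqref{eq:value} and \eqref{eq:sand}. Finally, $\Phi_t-\Phi_{t+1}=(\tilde W_{T-t+\tau}-\tilde W_{T-t})/\tau$ has a gradient of $\ell_1$-norm at most $2/\tau\le2\gamma$. With the smoothness in space, this proves (c). \hfill$\blacksquare$

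\section{Proof of Lemma~\ref{lem:round}}\label{app:round}

Condition on $\Hc_t$, and define
\[
Y(\xi)=Q(\hat U_t+\sigma\xi)+S_t,\qquad G(\xi)=\Phi_t(Y(\xi))-\Phi_{t+1}(Y(\xi)+f_t).
\]
We have $\|f_t\|_\infty\le1$ and $\|Q\xi\|_\infty\le\|\xi\|$. By Lemma~\ref{lem:pot}(c), $G$ is therefore $\lambda$-Lipschitz with $\lambda=4\gamma\sigma$. By Lemmas~\ref{lem:pot}(a) and~\ref{lem:vote}, with $\xi$ standard Gaussian,
\begin{equation}\label{eq:r1}
\EE[f_t(a_t)\mid\Hc_t]\le\EE\,G(\xi_t)=\EE\,G(\xi)+\Cov(h(\xi),G(\xi)).
\end{equation}

Put $\vartheta_k=\Delta_{k,t}/\sigma$, with average $\vartheta$. All these vectors have squared norm at most $v=4nB^2/\sigma^2$. Since $|x-\clip(x)|\le x^2/(2\rho)$ and $\EE(\xi\cdot\vartheta_k)^4=3\|\vartheta_k\|^4$, the $L^2$-norm of $h(\xi)-\xi\cdot\vartheta$ is at most $\sqrt3\,v/(2\rho)$. The Gaussian Poincar\'e inequality gives $\Var G(\xi)\le\lambda^2$. By the Cauchy--Schwarz inequality,
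\begin{equation}\label{eq:r2}
\Cov(h(\xi),G(\xi))\le\EE[(\xi\cdot\vartheta)G(\xi)]+\lambda v/\rho .
\end{equation}

Let $\Gamma(s)=\EE\,G(\xi+s\vartheta)$. Gaussian integration by parts gives
\[
\Gamma'(s)=\EE[(\xi\cdot\vartheta)G(\xi+s\vartheta)],\qquad
|\Gamma''(s)|=\big|\EE[(\xi\cdot\vartheta)\,\vartheta\cdot\nabla G(\xi+s\vartheta)]\big|\le\lambda v .
\]
So \eqref{eq:r1} and \eqref{eq:r2} yield
\[
\EE[f_t(a_t)\mid\Hc_t]\le\Gamma(0)+\Gamma'(0)+\lambda v/\rho\le\Gamma(1)+2\lambda v/\rho .
\]
Since $\hat U_t+\sigma\vartheta=U_t$, we have $\Gamma(1)=\bar\Phi_t(X_t)-\bar\Phi_{t+1}(X_t+f_t)$. Also $2\lambda v/\rho=32\gamma nB^2/(\rho\sigma)$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:tele}}\label{app:tele}

The functions $\bar\Phi_t$ are convex and satisfy Lemma~\ref{lem:pot}(c). By Jensen's inequality and Lipschitz continuity, $\Phi_t\le\bar\Phi_t\le\Phi_t+\sigma\sqrt n$. We have $X_1=0$ and
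\[
X_{t+1}-(X_t+f_t)=S_{t+1}-S_t-e_t .
\]
Writing $\nabla_t=\nabla\bar\Phi_t(X_t)$, convexity gives
\begin{equation}\label{eq:t1}
\sum_{t=1}^T\big[\bar\Phi_t(X_t)-\bar\Phi_{t+1}(X_t+f_t)\big]\le\bar\Phi_1(0)-\bar\Phi_{T+1}(X_{T+1})+\sum_{t=1}^T\nabla_{t+1}\cdot(S_{t+1}-S_t-e_t).
\end{equation}
Since $b\varepsilon\le1$, we have $\|X_{t+1}-X_t\|_\infty\le1+CL$. Hence $\|\nabla_t-\nabla_s\|_1=\Oc(\gamma|t-s|)$.

Define $m$ by $T+1\in J_{m+2}$, so that $S_{T+1}=\sum_{i\le m}\hat e_i$. Let $t_i$ be the first round of $J_i$, and put $\zeta_i=\hat e_i-\sum_{t\in J_i}e_t$. In the last sum of \eqref{eq:t1}, the terms that make up $\zeta_i$ have total norm $\Oc(b\varepsilon)$. Each is paired with a gradient whose index is within $2b$ of $t_i$. Replacing these gradients by $\nabla_{t_i}$ costs $\Oc(\gamma b^2\varepsilon)$ per block. The at most $2b$ vectors $e_t$ after $J_m$ have total norm $\Oc(1)$. Thus
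\begin{align*}
\sum_{t=1}^T\nabla_{t+1}\cdot(S_{t+1}-S_t-e_t)&\le\sum_{i\le m}\nabla_{t_i}\cdot\zeta_i+\Oc(\gamma b\varepsilon T+1),\\
\Big\|X_{T+1}-\sum_{t=1}^Tf_t\Big\|_\infty&\le\Big\|\sum_{i\le m}\zeta_i\Big\|_\infty+\Oc(1).
\end{align*}

The history up to the end of $J_i$, before $\hat e_i$ is drawn, determines $\nabla_{t_i}$ and $\zeta_1,\dots,\zeta_{i-1}$. By \eqref{eq:res}, $\|\zeta_i\|_\infty\le2b\varepsilon CL$, and the conditional mean of $\zeta_i$ has norm at most $4bCL/T$. We apply Azuma's inequality to $\sum_i\nabla_{t_i}\cdot\zeta_i$ and to the $2N$ signed coordinates of $\sum_i\zeta_i$. Since $m\le T/b$ and $\ln N=\Oc(\ln T)$, all of them are at most $\Oc(1+\varepsilon\sqrt{bT\ln T})$ with probability at least $1-T^{-2}$.

By Lemma~\ref{lem:pot}(b),
\[
\bar\Phi_1(0)-\bar\Phi_{T+1}(X_{T+1})\le\frac{\Vc_T}K+\min X_{T+1}+\sigma\sqrt n+\Oc\Big(\frac{\ln T}\gamma\Big).
\]
The minimum of $\sum_tf_t$ over $\Nc$ exceeds its minimum over $\Mc$ by at most $CL$. Inserting these estimates into \eqref{eq:t1} proves the lemma. \hfill$\blacksquare$

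\section{Proof of Lemma~\ref{lem:impl}}\label{app:impl}

We use the optimization, rounding and sampling algorithms for log-concave functions of \cite{lv}, in the following form. Let $V$ be convex and $G$-Lipschitz on a ball of radius $C$ in $\RR^d$. Then a randomized algorithm that makes $\mathrm{poly}(d,\ln(2+GC),\ln(1/\epsilon))$ evaluations of $V$ returns a point whose law is within total variation distance $\epsilon$ of the density proportional to $e^{-V}$ on the ball.

We arrange that exact evaluations take few bits. Let $\epsilon=1/(8PT^3)$. Node $k$ replaces $F_{k,s_j}(p,\cdot)$ by the maximum $\tilde F_k$ of those affine minorants on $\Bc$ whose intercept lies in $\epsilon\mathbb Z$ and whose slope lies in $\frac{\epsilon}{C\sqrt d}\mathbb Z^d$ and has norm at most $LT$.

At any point of $\Bc$, take a supporting affine function with slope of norm at most $LT$. Round its slope toward zero, and lower its intercept to a grid point by an amount in $[\epsilon,2\epsilon]$. The result is an admissible minorant, so
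\[
0\le F_{k,s_j}(p,\cdot)-\tilde F_k\le3\epsilon .
\]
Let $V=\beta\big(\frac1K\sum_k\tilde F_k+\|\cdot\|^2/(2\eta)\big)$. This function is convex and $2LT$-Lipschitz, and its Gibbs distribution is within $3\epsilon$ of $\nu_{s_j}^p$ in total variation.

All parties run the sampler for $V$ with fresh randomness from the seed, so every query point is public. Each node answers a query by naming an affine piece of $\tilde F_k$ that is active there. This determines $V$ at that point exactly and takes $\Oc(d\log(dT(1+CL)/\epsilon))$ bits per node. Hence the $2P$ samples of a block take at most $\Lambda$ bits, and so do the reports of step (ii).

Choose $B\le\Lambda$ so that $\rho B/2$ exceeds both counts and $\rho B\ge24\ln T$. Then some deadline is missed with probability at most $T^{-2}$. There are at most $2PT$ samples. They are independent because the data are oblivious, and each is within $4\epsilon$ of its target. They can therefore be coupled with exact samples, except with probability $8PT\epsilon=T^{-2}$. \hfill$\blacksquare$

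\section{Proofs of Lemmas~\ref{lem:ew} and~\ref{lem:gibbs}}\label{app:ew}

{\em Lemma~\ref{lem:ew}.} We have $\ell_t-m_t=-\frac\beta2A_tg_t-\frac\beta4g_t^2$, with $|A_t|\le2B-1$ and $|g_t|\le1$. So $|\ell_t-m_t|\le\beta B\le\chi$. Given the candidates, the inputs of all calls to $\mathrm{Vote}$ are fixed, which gives independence.

The loss of $(p,\pm)$ is $m_t(p)\pm g_t(p)/2$. Under $\mu$, the sign is uniform and independent of $p$. Lemma~\ref{lem:vote} therefore gives
\begin{equation}\label{eq:e1}
\EE f_t(a_t)=\hat q_j\cdot m_t-\eta_g\Cov_{\hat q_j}(M_t,m_t)-\frac\beta2\,\hat q_j\cdot(A_tg_t).
\end{equation}
Replacing $\ell_i$ by $m_i$ for $s_j\le i<t$ changes the exponent of $q_t$ by at most $2B\eta_g\chi\le2\chi^2$. The rounding in $\hat q_j$ changes it by $\Oc(\eta_g/T)=\Oc(\chi^2)$. Thus $q_t(p)\propto\hat q_j(p)\exp(-\eta_gM_t(p)+\Oc(\chi^2))$. Since $0\le\eta_gM_t\le2\chi\le1/6$,
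\[
q_t(p)=\hat q_j(p)\big[1-\eta_g(M_t(p)-\hat q_j\cdot M_t)+\Oc(\chi^2)\big].
\]
The first two terms of \eqref{eq:e1} therefore sum to $q_t\cdot m_t+\Oc(\chi^2)$. The last term equals $\hat q_j\cdot(\ell_t-m_t)+\frac\beta4\hat q_j\cdot g_t^2$. Finally, $(q_t-\hat q_j)\cdot(\ell_t-m_t)=\Oc(\chi^2)$. \hfill$\blacksquare$

\smallskip
{\em Lemma~\ref{lem:gibbs}.} We use the concentration of strongly log-concave measures \cite{bobkov}. If a density on a convex body is proportional to $e^{-V}$, with $V$ $m$-strongly convex, and $\varphi$ is $G$-Lipschitz, then
\[
\EE\, e^{\lambda(\varphi-\EE\varphi)}\le e^{\lambda^2G^2/(2m)}\quad\text{for all }\lambda\in\RR .
\]
In particular, $\Var\varphi\le G^2/m$. For $\nu_t^p$ we may take $m=\beta/\eta$.

It follows that $\EE\,g_t(p)^2\le2\eta L^2/\beta$. The vector $\hat q_j$ depends only on the candidates of earlier blocks, and each block contributes at most $\chi$ to the left side below. By Azuma's inequality, with probability at least $1-T^{-2}$,
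\begin{equation}\label{eq:g1}
\frac\beta4\sum_j\sum_{t\in I_j}\hat q_j\cdot g_t^2\le\frac{\eta L^2T}2+\Oc(\chi\sqrt{T\ln T}).
\end{equation}

Now fix the kernel $p^\star$ and omit it from the notation. For block $j$, let $\nu=\nu_{s_j}$, $Y_0=\sum_{t\in I_{j-1}}f_t$ and $Y_1=Y_0+\sum_{t\in I_j}f_t$, where $I_0=\emptyset$. The squares in $\ell_t$ telescope and the two candidates are independent, so
\[
\EE\sum_{t\in I_j}\ell_t=\Big[\EE_\nu Y_1-\frac\beta2\Var_\nu Y_1\Big]-\Big[\EE_\nu Y_0-\frac\beta2\Var_\nu Y_0\Big].
\]
For $0\le Y\le2B$, the third derivative of $\lambda\mapsto\ln\EE_\nu e^{\lambda Y}$ is a third central moment under a tilted measure, and is at most $(2B)^3$ in absolute value. By Taylor's theorem, the bracket for $Y_i$ equals $-\beta^{-1}\ln\EE_\nu e^{-\beta Y_i}+\Oc(B\chi^2)$. If $I_j=\{t_0,\dots,t_1-1\}$, then $\EE_\nu e^{-\beta Y_i}=Z_{t_i}/Z_{s_j}$. Summing over the at most $2T/B$ blocks gives
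\[
\EE\sum_{t=1}^T\ell_t=\frac1\beta\ln\frac{Z_1}{Z_{T+1}}+\Oc(T\chi^2).
\]
We have $Z_1\le\mathrm{vol}(\Bc)$. The set $(1-1/T)\wv^\star+\Bc/T$ lies in $\Bc$, has volume $T^{-d}\mathrm{vol}(\Bc)$, and is within distance $2C/T$ of $\wv^\star$. Restricting the integral $Z_{T+1}$ to this set yields
\begin{equation}\label{eq:g2}
\EE\sum_{t=1}^T\ell_t\le F_{T+1}(a^\star)+\frac{C^2}{2\eta}+2CL+\frac{d\ln T}\beta+\Oc(T\chi^2).
\end{equation}

It remains to bound the deviation of $\sum_t\ell_t$ from its mean. The blocks are independent. The sum of $m_t$ over a block is the average of a $BL$-Lipschitz function at two independent candidates. So $\sum_tm_t$ is sub-Gaussian with variance parameter at most
\[
\frac{2T}B\cdot\frac{B^2L^2\eta}\beta=2B\,CL\,T^{4/5}.
\]
The sum of $\ell_t-m_t$ over a block is bounded by $B\chi$, so Hoeffding's inequality applies to these sums. With probability at least $1-2T^{-2}$, the two deviations total at most $\Lambda T^{2/5}$. We add \eqref{eq:g1} and \eqref{eq:g2}, and use $C^2/(2\eta)+\eta L^2T/2=CL\sqrt T$. \hfill$\blacksquare$

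\section{Proof of Proposition~\ref{prop1}}\label{app:lower}

Two parties with shared randomness need at least $c_0P$ bits to decide, with error at most $1/3$, whether sets $\Ac_1,\Ac_2\subseteq[P]$ intersect, where $c_0>0$ is universal \cite{ks}. Put $c=c_0/4$ and $T_0=\min\{T,\lfloor cP/r\rfloor\}$.

Give node $k$ the same input in every round, with $x_p=0$ for $p\in\Ac_k$ and $x_p=(-1)^k2\pi/3$ otherwise. The regret is then nonnegative, so we may assume $T_0\ge1$. The average of the two feature vectors of kernel $p$ has norm $1$ if $p\in\Ac_1\cap\Ac_2$, and norm $1/2$ otherwise. If the sets intersect, the best model has zero loss, while any kernel outside the intersection costs the two nodes at least $1/2$ per round. In that case, $\Rc_T<T_0/2$ implies that a kernel of the intersection is used within the first $T_0$ rounds.

Suppose that $\Rc_T<T_0/2$ has probability at least $2/3$ for all such data. The two parties simulate $T_0$ rounds, with the first party also playing the server. They spend two more bits per round to test whether the kernel used lies in both sets. This decides intersection with error at most $1/3$, using $(r+2)T_0<c_0P$ bits, a contradiction. \hfill$\blacksquare$

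\end{document}
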